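# The cost of measuring Gaussian states one mode at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive measurements can learn an $n$-mode Gaussian state to trace distance $\varepsilon$ from about $n^3/\varepsilon^2$ copies, with a doubly logarithmic overhead in the energy. The protocol that achieves this couples all the modes. We determine what is lost when they must be measured separately. Let $n\ge2$, let $E\ge32$ bound the norm of the covariance matrix, and let $\varepsilon$ be below a universal constant. For single-mode Gaussian measurements whose settings adapt from copy to copy, the sample complexity is
$$\Theta\Big(\frac{n^3\min\{E,n\}^2}{\varepsilon^2}+n^3\log E\Big).$$
Plain heterodyne detection is therefore optimal up to $E\approx n$. Beyond that point adaptive homodyne detection is optimal, and the double logarithm becomes a single logarithm, already for two modes. For large $n$, the first term remains necessary, up to a factor $\log^{10}n$, for all adaptive single-copy measurements that are separable across the modes. These include photon counting, non-Gaussian ancillas and feed-forward between the modes.

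## Introduction

Bittel, Mele, Eisert and Mele [1] showed that squeezing is hardly an obstacle to Gaussian state tomography. Heterodyne detection uses $O(n^3E^2/\varepsilon^2)$ copies when the covariance matrix has norm at most $E$. Their adaptive protocol reduces this to
$$O\big(n^3/\varepsilon^2+(n+\log\log\log E)\log\log E\big),$$
using squeezed ancillas, passive optics and homodyne detectors.

Much is now known about the optimality of this result. Gaussian measurements need $\Omega(n^3/\varepsilon^2)$ copies [2] and $\Omega(\log\log E)$ copies [3]. The cubic bound holds for all single-copy measurements [4] (see also [5]), while collective measurements attain $\Theta(n^2/\varepsilon^2)$ [6]. For $n\ge2$, heterodyne detection is optimal among non-adaptive single-copy Gaussian measurements [7].

These works vary three resources: adaptivity, non-Gaussianity, and entanglement between copies. The protocol of [1] uses a fourth. It needs an $n$-mode interferometer, reprogrammed in each round, acting on either the signal or the ancillas. This may be unavailable, for instance when the modes arrive at different nodes of a network. We therefore ask:

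> *How much of energy-independent tomography survives when each mode has to be measured on its own?*

We answer this up to constant factors for Gaussian measurements that adapt between copies. The heterodyne penalty $E^2$ is unavoidable until $E$ reaches $n$, where it saturates. At high energy the cost is $n^5/\varepsilon^2+n^3\log E$, and adjusting the phases of the local oscillators suffices to attain it. We then show that arbitrary single-mode operations and classical communication, applied to one copy at a time, improve the polynomial term by at most logarithmic factors. To our knowledge, the best earlier lower bounds for these adaptive protocols were those inherited from [2–5], which are cubic in $n$ and doubly logarithmic in $E$.

Several earlier ideas enter the proofs. Wang and Smith [8] exploited the fact that local homodyne detection can read any one combination of two EPR quadratures, but not both. Pan et al. [7] encode their hard instances in weak noise on squeezed quadratures, as we do. Their argument hides the squeezed subspace from a non-adaptive learner. Our subspace is public, and the obstruction is that no local measurement can be aligned with it. We also use the one-photon sector as in [4], track posterior Fisher information as in [3], and use partial transposition as in data hiding [9]. The algorithm combines covariance estimation from projections, studied in [10], with recursive preconditioning in the spirit of [1, 11].

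We now fix the setting. Write $\rho(V,m)$ for the Gaussian state whose Wigner function is $\mathcal N(m,V/2)$, so that the vacuum has $V=I$. A protocol *learns* if, for every $V$ with $\|V\|\le E$ and every $m$, its output is within trace distance $\varepsilon$ of $\rho(V,m)$ with probability at least $2/3$. The parameter $E$ is a per-mode energy scale, as in [2, 7], and the uncertainty relation gives $V\ge I/E$. We consider two classes of protocols.

* A **local Gaussian protocol** measures each copy with a product of single-mode generaldyne measurements. The outcome has law $\mathcal N(m,(V+\Gamma)/2)$, where $\Gamma=\bigoplus_i\Gamma_i$, $\Gamma_i>0$ and $\det\Gamma_i\ge1$. Ideal homodyne detection is also allowed.
* A **separable protocol** measures each copy with a POVM of the form $M_{y,1}\otimes\dots\otimes M_{y,n}\,\nu(dy)$, with bounded $M_{y,i}\ge0$. This covers any finite number of rounds of single-mode operations and classical communication, with ideal quadrature outcomes recorded to arbitrary finite precision.

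In both classes the measurement may depend on all outcomes from earlier copies. Neither class has quantum memory between copies or entanglement shared between the detectors.

## Results

### Tomography using only local homodyne measurements

For $v=(v_1,\dots,v_n)\in(\mathbb R^2)^n$, homodyne mode $i$ along $v_i$ and add the outcomes with weights $|v_i|$. This *query* uses one copy and returns a sample of $\mathcal N(v\cdot m,v^TVv/2)$. The squared difference of two identical queries is an unbiased estimate of $v^TVv$.

Let $w_a$ denote the standard basis of $\mathbb R^{2n}$. For an invertible matrix $T$, the subroutine $\mathrm{Est}(T,\zeta)$ computes $Q(w)$, the average of $\lceil Cn/\zeta^2\rceil$ squared differences with $v=Tw$, for $w=w_a$ and $w=w_a\pm w_b$ with $a<b$. It returns the following symmetric estimate of $T^TVT$:
$$\hat M_{aa}=Q(w_a),\qquad \hat M_{ab}=\tfrac14\big[Q(w_a+w_b)-Q(w_a-w_b)\big].$$

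> **Algorithm 1.** Local homodyne tomography
> 1. Set $T\leftarrow I$.
> 2. Repeat $\lceil2\log_2E\rceil$ times: set $\hat M\leftarrow\mathrm{Est}(T,1/16)$ and $G\leftarrow\hat M/\|\hat M\|+I/4$, raise any eigenvalue of $G$ below $1/8$ to $1/8$, and set $T\leftarrow TG^{-1/2}$.
> 3. With $\zeta=c\varepsilon/n$, set $\hat M\leftarrow\mathrm{Est}(T,\zeta)$ and $\hat V\leftarrow T^{-T}(\hat M+2\zeta\|\hat M\|I)T^{-1}$.
> 4. Estimate each coordinate of $T^Tm$ by averaging $\lceil Cn/\varepsilon^2\rceil$ queries, and solve for $\hat m$.
> 5. Return $\hat V,\hat m$.

**Theorem 1 (Local homodyne tomography).** For all $n\ge1$, $E\ge2$ and $\varepsilon\in(0,1)$, Algorithm 1 learns from $O(n^5/\varepsilon^2+n^3\log E)$ copies.

### The optimal rate for local Gaussian measurements

Algorithm 1 keeps one number from the $n$ that each copy provides. At high energy, this loses only a constant factor.

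**Theorem 2 (Sample complexity of local Gaussian protocols).** There is a universal $\varepsilon_0>0$ such that, for all $n\ge2$, $E\ge32$ and $\varepsilon\le\varepsilon_0$, the least number of copies with which a local Gaussian protocol can learn is
$$\Theta\Big(\frac{n^3\min\{E,n\}^2}{\varepsilon^2}+n^3\log E\Big).$$
It is attained by heterodyne tomography for $E\le n$, and by Algorithm 1 for $E\ge n$.

Every single-mode Gaussian measurement adds at least vacuum noise in some direction. We construct a squeezed subspace, of dimension proportional to $n$, in which this noise affects all but one direction, however the measurements are oriented. The learner is left with one sharp quadrature and a record of heterodyne quality. The first gives the rate $n^5/\varepsilon^2$ and the second gives $n^3E^2/\varepsilon^2$. The term $n^3\log E$ comes from Hardy's inequality, which limits how fast single quadratures can locate the squeezed directions.

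### Non-Gaussian detectors and feed-forward

The same argument does not apply to non-Gaussian detectors. Grid-state ancillas [12] allow both quadratures of a mode to be measured sharply modulo a lattice, so no direction need be noisy. The polynomial lower bound nevertheless survives.

**Theorem 3 (Lower bound for separable protocols).** There are universal $n_0,\varepsilon_0,c>0$ such that, for all $n\ge n_0$, $E\ge32$ and $\varepsilon\le\varepsilon_0$, every separable protocol that learns uses
$$N\ge c\,\frac{n^3\min\{E,n\}^2}{\varepsilon^2\log^{10}n}$$
copies. This holds even if $m=0$ is promised.

We spread each pair of squeezed quadratures over $O(\log n)$ modes, with weights chosen so that no lattice at the relevant scales fits them all. A constant fraction of the local Weyl operators then fail to commute, which restores a noisy direction.

## Discussion

For $n\le E\le e^{n^2}$, the cost of Gaussian state tomography at small $\varepsilon$ is as follows.

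| Measurements | Copies |
|---|---|
| Collective [6] | $\Theta(n^2/\varepsilon^2)$ |
| Single-copy, joint across modes [1, 4] | $\Theta(n^3/\varepsilon^2)$ |
| Single-copy, separable across modes (Theorems 1, 3) | $n^5/\varepsilon^2$ up to $\mathrm{polylog}\,n$ |
| Local Gaussian (Theorem 2) | $\Theta(n^5/\varepsilon^2)$ |
| Non-adaptive single-copy Gaussian [1, 7] | $\Theta(n^3E^2/\varepsilon^2)$ |

The results also identify what the auxiliary states in [1] contribute. The passive scheme of [1, Proposition 15] interferes each signal mode with one mode of an entangled squeezed ancilla. Theorem 2 shows that this entanglement is essential, since single-mode squeezed ancillas of any strength gain only a constant factor over homodyne and heterodyne detection. The transpose scheme of [1, Theorem 4] also acts mode by mode, and uses $O(n^3/\varepsilon^2)$ pairs $\rho\otimes\rho^T$. In [1] it saves a doubly logarithmic term. Compared with separable protocols at $E\ge n$, it saves a factor of nearly $n^2$.

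We prove the lower bound $n^3\log E$ only for local Gaussian protocols, whose settings are fixed within each copy. Whether non-Gaussian local measurements can reduce this term is open. So are the effect of local quantum memory and the need for the logarithms in Theorem 3. We have not optimized constants.

## Methods

Section I of the supplemental material collects the statistical tools, and Section II proves Theorem 1. Section III constructs the hard states and converts a Fisher information bound for one copy into a sample complexity bound. Sections IV and V prove Theorems 2 and 3.

---

# Supplemental material

## I. Notations and preliminaries

The letters $c,C$ denote positive universal constants that may change between lines. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. Differential entropy is $\mathsf H$, and $\hat R$ is the vector of quadratures. Standard concentration, net and random matrix estimates are taken from [14]. We also use the following results.

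**Perturbation bound** [1, Theorem 2]:
$$D_{\rm tr}\big(\rho(V,m),\rho(W,m')\big)\le|V^{-1/2}(m-m')|+\tfrac{1+\sqrt3}8\operatorname{Tr}\big[(V^{-1}+W^{-1})|V-W|\big].\tag{1}$$

**Heterodyne tomography** [1, Theorem 1] learns from $O(n(n+\operatorname{Tr}V^{-1})^2/\varepsilon^2)=O(n^3E^2/\varepsilon^2)$ copies.

**Stam's inequality** [13]: a compactly supported density $p$ on $\mathbb R^D$ with $\sqrt p\in H^1$ satisfies $\mathsf H(p)\ge\frac D2\log\big(2\pi eD/\mathbb E_p|\nabla\log p|^2\big)$.

**Hardy's inequality:** for $h\ge3$ and $f\in H^1(\mathbb R^h)$, we have $\int f^2/|x|^2\le4(h-2)^{-2}\int|\nabla f|^2$.

For orthogonal projectors $P$ and $\Pi$, the bound $|\Pi Pw|^2\le2|\Pi w|^2+2|(I-P)w|^2$ gives
$$\Pi+I-P\ge\tfrac12P\Pi P.\tag{2}$$

A *post-processing* is a Markov kernel that does not depend on the unknown parameter. It replaces the score by a conditional expectation, and so cannot increase Fisher information.

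**Posterior Fisher information.** Our unknown parameter will be $\Theta\in[-1,1]^{h\times h}$. Unless stated otherwise, its entries are independent with density $\cos^2(\pi x/2)$. All likelihoods used with this prior are smooth and positive in $\Theta$, with centered scores. Let $p_t$ be the posterior after $t$ observations, given also the private randomness of the protocol. Define the $h\times h$ matrix
$$J_t=\mathbb E_{p_t}\big[(\nabla\log p_t)(\nabla\log p_t)^T\big],\qquad\text{so that }J_0=\pi^2hI.$$
Let $F_t(\Theta)$ be the analogous matrix for the likelihood of observation $t$. The new posterior score is the old one plus the likelihood score, which has mean zero given $\Theta$ and the past. Hence
$$\mathbb E[J_t\mid\text{past}]=J_{t-1}+\mathbb E_{p_{t-1}}F_t(\Theta).\tag{3}$$

**Lemma 4 (Accuracy requires information).** Suppose that an estimator satisfies $\|\hat\Theta-\Theta\|_F\le\eta h$ with probability at least $1/2$, where $\eta\le1/4$. For any prior density on the cube,
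$$\mathsf H(\Theta\mid\text{data})\le\tfrac12h^2\log\eta+Ch^2.\tag{4}$$
For the $\cos^2$ prior,
$$\mathbb E\log\det\frac{J_N}{\pi^2h}\ge h\Big(\log\frac1\eta-C\Big).\tag{5}$$

*Proof.* Conditioning on the success indicator costs at most $\log2$. On success, $\Theta$ lies in a known ball of volume at most $(2\pi e\eta^2)^{h^2/2}$. On failure, it lies in a cube of volume $2^{h^2}$. This gives (4).

Under the posterior, $J_N^{1/2}\Theta$ has total Fisher information $h$ and entropy $\mathsf H(p_N)+\frac h2\log\det J_N$. Stam's inequality with $D=h^2$ yields
$$\mathsf H(p_N)\ge\frac{h^2}2\log\frac{2e}\pi-\frac h2\log\det\frac{J_N}{\pi^2h}.$$
Average this over the data and compare with (4). ∎

## II. Analysis of the local homodyne algorithm

**Lemma 5 (Estimation from single quadratures).** Let $M=T^TVT$ and $\zeta\le1$. Then $\mathrm{Est}(T,\zeta)$ uses $O(n^3/\zeta^2)$ copies, and $\|\hat M-M\|\le\zeta\|M\|$ with probability at least $0.99$.

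*Proof.* There are $4n^2$ directions, each with $r=\lceil Cn/\zeta^2\rceil$ repetitions. For a unit vector $x$, the quantity $x^T(\hat M-M)x$ is a weighted sum of independent centered $\chi_1^2$ variables. The weights belonging to entry $(a,b)$ have size at most $\|M\||x_ax_b|/r$, so the squares of all weights sum to at most $\|M\|^2/r$. By Bernstein's inequality, a deviation above $\zeta\|M\|/2$ has probability at most $2e^{-cr\zeta^2}$. Take a union bound over a $1/4$-net of size $9^{2n}$. ∎

**Proof of Theorem 1.** Consider one round of step 2. Let $\kappa$ be the condition number of $M=T^TVT$, and rescale so that $\|M\|=1$. If the estimate succeeds, then $M+I/8\le G\le M+3I/8$. In that case $G^{-1/2}MG^{-1/2}$ has condition number $\kappa'\le1+3\kappa/8$. In every case the spectrum of $G$ lies in $[1/8,5/4]$, so $\kappa'\le10\kappa$. Therefore $\mathbb E[\kappa'\mid\text{past}]\le1+\kappa/2$.

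Initially $\kappa\le E^2$. After step 2 we thus have $\mathbb E\kappa\le3$, and $\kappa\le30$ with probability at least $0.9$. On this event, Lemma 5 gives $V\le\hat V\le(1+120\zeta)V$ with probability at least $0.99$. Then $\hat V$ is a valid covariance matrix, and the trace term in (1) is at most $Cn\zeta\le\varepsilon/2$.

With $r$ queries per coordinate in step 4, $\mathbb E|V^{-1/2}(\hat m-m)|^2\le30n/r$. The first term in (1) is therefore at most $\varepsilon/2$ with probability at least $0.99$. Step 2 costs $O(n^3\log E)$ copies, and steps 3 and 4 cost $O(n^5/\varepsilon^2)$. ∎

## III. A family of states that is hard to measure locally

For a $2q\times d$ matrix $B$, write $B_1,\dots,B_q$ for its $2\times d$ blocks.

**Lemma 6 (Noise reaches all but one direction).** There are $c_0,c>0$ such that, whenever $2\le d\le c_0q$, some isometry $B:\mathbb R^d\to\mathbb R^{2q}$ has the following property. For every $S\subseteq[q]$ with $|S|\ge q/2$ and all unit vectors $\mathbf e_j\in\mathbb R^2$, there is a unit vector $u$ with
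$$\sum_{j\in S}B_j^T\mathbf e_j\mathbf e_j^TB_j\ge c\,(I-uu^T).\tag{6}$$
The property also holds for $q=1$, $d=2$ and $B=I$.

*Proof.* The last claim is immediate. For the first, let $G$ be a $2q\times d$ standard Gaussian matrix, so that $\|G\|\le3\sqrt q$ except with probability $e^{-cq}$. For a fixed $d\times2$ matrix $O$ with orthonormal columns, the $G_jO$ are independent standard Gaussian $2\times2$ matrices. Choose $c_1>0$ with $\Pr[\sigma_{\min}(G_jO)<c_1]\le2^{-8}$. The probability that this happens for more than $q/4$ indices is at most $2^q2^{-2q}$.

The set of such $O$ has a Frobenius $(c_1/12)$-net of size $e^{Cd}$. For small $c_0$, we can thus fix $G$ of full rank with $\|G\|\le3\sqrt q$ such that every net point has at most $q/4$ exceptional indices. For any $S$ and $\mathbf e_j$, the function
$$O\mapsto\Big(\sum_{j\in S}|\mathbf e_j^TG_jO|^2\Big)^{1/2}$$
is at least $c_1\sqrt q/2$ on the net and is $3\sqrt q$-Lipschitz. It is therefore at least $c_1\sqrt q/4$ for every $O$.

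It follows that the two smallest eigenvalues of $\sum_{j\in S}G_j^T\mathbf e_j\mathbf e_j^TG_j$ sum to at least $c_1^2q/16$. Set $B=G(G^TG)^{-1/2}$. The second smallest eigenvalue of the left side of (6) is then at least $c_1^2/288$. Take $u$ to be an eigenvector for the smallest one. ∎

**The states.** Group the modes into $q$ cells of $k$ modes each, and leave any remaining modes in the vacuum. Fix orthonormal $t_0,t_1\in\mathbb R^k$ with $|t_{0,i}|=|t_{1,i}|$ for all $i$. In cell $j$, with quadrature vectors $\hat x,\hat p$, put
$$Z_j=(t_0\cdot\hat x,\ t_1\cdot\hat p),\qquad Y_j=(t_0\cdot\hat p,\ -t_1\cdot\hat x).$$
The $2q$ components of $Z$ commute, and those of $Y$ are their conjugates.

Let $2\le s\le E/16$, let $B$ be as in Lemma 6 with $d=2h$, and let $\Delta$ be a real $d\times d$ matrix with $0\le\Delta\le sI$. Define $\rho_\Delta$ to be the centered Gaussian state whose covariance matrix $V_\Delta$ is block diagonal, with blocks
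$$\frac1sB(I+\Delta)B^T+\Big(2+\frac1{2s}\Big)(I-BB^T)\ \text{ on }Z,\qquad sI\ \text{ on }Y,\tag{7}$$
and $16sI$ on the other $k-2$ modes of each cell. The $Z$ block is at least $I/s$, so this is a valid state. Moreover, $\|V_\Delta\|\le16s\le E$.

**Proposition 7 (From Fisher information to copies).** Suppose that the outcome of each available measurement on $\rho_\Delta$, for $0\le\Delta\le I/4$, is a post-processing of an observation with density $p(y|\Delta)$. Suppose that this density is defined for all symmetric $\Delta$ with $\|\Delta\|\le1/4$, is regular as in Section I, and satisfies $\mathbb E\|\nabla_\Delta\log p\|_F^2\le\mathcal I$ throughout. Then learning with $\varepsilon\le\varepsilon_0$ requires $N\ge ch^5/(\varepsilon^2\mathcal I)$ copies.

*Proof.* Choose a universal $K_0\ge1$ such that the event $\|\Theta\|\le K_0\sqrt h$ has probability at least $0.9$, and call such $\Theta$ typical. For $a\le1/8$, set
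$$\Delta(\Theta)=\frac ah\left[I+\frac1{K_0\sqrt h}\begin{pmatrix}0&\Theta\\\Theta^T&0\end{pmatrix}\right].$$
We have $\|\Delta\|\le1/4$ on the whole cube, so the protocol can be run on the observations $y$ for every $\Theta$. For typical $\Theta$ we also have $\Delta\ge0$, and this run reproduces the quantum experiment.

Let $\Theta$ be typical. The $d$ modes with canonical quadratures $(\sqrt s\,B^TZ,\ B^TY/\sqrt s)$ have covariance $(I+\Delta)\oplus I$. Their state is a mixture of coherent states with real amplitude $\xi\sim\mathcal N(0,\Delta/4)$. Its one-photon block is $\mathbb E[e^{-|\xi|^2}\xi\xi^T]$. Since $\operatorname{Tr}\Delta=2a$, this block differs from $\Delta/4$ by at most $\mathbb E|\xi|^4\le3a^2/4$ in trace norm. For typical $\Theta,\Theta'$, it follows that
$$\|\rho_\Delta-\rho_{\Delta'}\|_1\ge\tfrac14\|\Delta-\Delta'\|_1-\tfrac32a^2.$$

Let $\hat\Theta$ be a typical parameter whose state is within $\varepsilon$ of the output, if one exists. With probability at least $0.6$, the true parameter is typical and the protocol succeeds. The two states then differ by at most $4\varepsilon$ in trace norm, and
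$$\|\hat\Theta-\Theta\|_F^2\le2K_0\sqrt h\,\|\hat\Theta-\Theta\|_1=\frac{K_0^2h^2}a\|\hat\Delta-\Delta\|_1\le K_0^2h^2\Big(\frac{16\varepsilon}a+6a\Big).$$
Take $a$ to be a large constant times $\varepsilon$, and then take $\varepsilon_0$ small. Lemma 4 applies with $\eta$ small enough that the right side of (5) is at least $h\log2$. Concavity of the logarithm gives $\mathbb E\operatorname{Tr}J_N\ge2\pi^2h^2$. On the other hand, (3) and the chain rule give $\mathbb E\operatorname{Tr}J_N\le\pi^2h^2+2Na^2\mathcal I/h^3$. Comparing the two bounds proves the claim. ∎

## IV. Lower bounds for local Gaussian protocols

In this section $k=2$, $t_0=(1,1)/\sqrt2$ and $t_1=(1,-1)/\sqrt2$. For $n$ above a universal constant $n_1$, we take $q=\lfloor n/2\rfloor$ and $h=\lfloor c_0q/2\rfloor\ge3$. For $2\le n\le n_1$, we take $q=h=1$.

**Lemma 8 (One sharp quadrature per copy).** For every local Gaussian measurement there is a unit vector $u\in\mathbb R^d$, independent of $\Delta$, such that the outcome on $\rho_\Delta$ is a post-processing of one sample from
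$$\mathcal N\big(0,\ I+\Delta+cs(I-uu^T)\big).\tag{8}$$

*Proof.* Since $\det\Gamma_i\ge1$, there is a unit vector $f_i$ with $\Gamma_i\ge f_if_i^T$. For homodyne detection, let $f_i$ be the unmeasured direction. In both cases the outcome is a post-processing of $\mathcal N(0,V_\Delta+\Pi)$, where $\Pi=\bigoplus_if_if_i^T$.

Write $Z=K^T\hat R$ with $K$ an isometry, and let $P=KBB^TK^T$. By (7),
$$V_\Delta=s^{-1}KB(I+\Delta)B^TK^T+V_*,$$
where $V_*\ge I-P$ does not depend on $\Delta$. By (2), $V_*+\Pi\ge P\Pi P/2$.

The matrix $K^T\Pi K$ has one $2\times2$ block for each cell. Each block has trace $\sum_it_{0,i}^2=1$, so it dominates $\mathbf e_j\mathbf e_j^T/2$ for some unit vector $\mathbf e_j$. Lemma 6 now gives
$$V_\Delta+\Pi=s^{-1}KB\big[I+\Delta+cs(I-uu^T)\big]B^TK^T+V_{**},$$
with $V_{**}\ge0$ independent of $\Delta$. The post-processing applies $KB/\sqrt s$ and adds Gaussian noise of covariance $V_{**}$. ∎

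**Proposition 9 (The accuracy term).** Under the assumptions of Theorem 2, $N\ge cn^3\min\{E,n\}^2/\varepsilon^2$.

*Proof.* For $n\le n_1$, it suffices that distinguishing two coherent states at trace distance $3\varepsilon$ takes $\Omega(\varepsilon^{-2})$ copies. For $n>n_1$, set $s=\min\{E/16,n\}$. Let $H$ be the inverse of the covariance in (8), for $\|\Delta\|\le1/4$. The score is $(gg^T-H)/2$ with $g\sim\mathcal N(0,H)$, so its mean squared norm is at most $(\operatorname{Tr}H)^2$. Also $\operatorname{Tr}H\le4/3+d/(cs)\le Cn/s$. Apply Proposition 7. ∎

**Proposition 10 (The energy term).** Under the assumptions of Theorem 2, $N\ge cn^3\log E$.

*Proof.* Fix a large constant $C_1$. If $\log E\le C_1n^2$, the claim follows from Proposition 9. We may therefore assume that $\log E>C_1n^2$ and $N\le n^3\log E$. Set $s=E/16$ and
$$\Delta(\Theta)=\sqrt s\begin{pmatrix}I\\\Theta\end{pmatrix}\begin{pmatrix}I&\Theta^T\end{pmatrix},$$
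so that $0\le\Delta\le sI$ on the whole cube.

*Reduction to scalar observations.* A sample from (8) can be written as $X+\sqrt{cs}\,G$, where $X\sim\mathcal N(0,I+\Delta)$ and $G$ is an independent standard Gaussian on $u^\perp$. Replacing $X$ by $(u\cdot X)u$ changes its law by at most $\mathbb E|X|/\sqrt{cs}\le Chs^{-1/4}$ in total variation. For large $C_1$, the total change over $N$ copies is below $1/6$. The protocol thus succeeds with probability at least $1/2$ when it sees only
$$y\sim\mathcal N\big(0,\ 1+\sqrt s\,|x|^2\big),\qquad x=u_1+\Theta^Tu_2,\tag{9}$$
for adaptively chosen $u=(u_1,u_2)\in\mathbb R^h\times\mathbb R^h$. Observations with $u_2=0$ carry no information, so we assume $u_2\ne0$.

*Accuracy of the estimate.* Suppose that the states for $\Theta$ and $\Theta'$ are within trace distance $2\varepsilon\le1/2$. For a unit vector $b$, put $w=(-\Theta^Tb,b)$. The observable $\sqrt{2s}\,w\cdot B^TZ$ is a centered Gaussian in both states, with variances $|w|^2\le1+h^2$ and $|w|^2+\sqrt s\,|(\Theta'-\Theta)^Tb|^2$. The ratio of these variances must be bounded by a constant, so $\|\Theta-\Theta'\|\le Chs^{-1/4}$. Choosing $\hat\Theta$ with state within $\varepsilon$ of the output, we can apply Lemma 4 with $\eta=C\sqrt h\,s^{-1/4}$. Here $\log(1/\eta)\ge\frac18\log E$.

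*The case $h\ge3$.* The Fisher matrix of (9) is
$$F(\Theta)=\frac{2s|x|^2}{(1+\sqrt s|x|^2)^2}\,u_2u_2^T\le\frac2{|x|^2}\,u_2u_2^T.$$
Let $p$ be the current posterior and $J$ its Fisher matrix. Set $\beta=u_2^TJ^{-1}u_2$ and $v=J^{-1}u_2/\beta$, so that $v\cdot u_2=1$. On an affine slice $\{\Theta_0+vw^T:w\in\mathbb R^h\}$, the vector $x$ is a translate of $w$. Apply Hardy's inequality to $\sqrt p$ on each slice and integrate over the slices:
$$\mathbb E_p\frac1{|x|^2}\le\frac{v^TJv}{(h-2)^2}=\frac1{(h-2)^2\beta}.$$
By (3) and the concavity of $\log\det$, the conditional expected increase of $\log\det J$ in one step is at most
$$\log\big(1+2\beta\,\mathbb E_p|x|^{-2}\big)\le\frac2{(h-2)^2}.$$
Comparison with (5) gives $N\ge ch^3\log E$.

*The case $h=1$.* Use the uniform prior on $[-1,1]$. After each observation, draw $U$ uniformly from $(0,1)$ and reveal the level $Up(y|\Theta)$. Also reveal which connected component of $\{\Theta':p(y|\Theta')>Up(y|\Theta)\}$ contains $\Theta$. The joint density of $y$ and the level is an indicator function. A posterior that is uniform on an interval $A$ therefore becomes uniform on a subinterval $A'$.

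Let $\Theta_0=-u_1/u_2$, and let $g$ be $y$ divided by its standard deviation under $\Theta$. If $|\Theta'-\Theta|\le r|\Theta-\Theta_0|$ with $r\le1/2$, the logarithm of the variance in (9) changes by at most $4r$. The log-likelihood then changes by at most $Cr(1+g^2)$. Hence
$$|A'|\ge\min\{|A|,\ r|\Theta-\Theta_0|\}\qquad\text{for }r=\min\Big\{\frac12,\ \frac{c\log(1/U)}{1+g^2}\Big\}.$$
Both $\mathbb E\log(1/r)$ and $\mathbb E\log^+(|A|/|\Theta-\Theta_0|)$ are bounded by universal constants. Each observation thus lowers the expected posterior entropy by at most $C$, and (4) gives $N\ge c\log E$. ∎

**Proof of Theorem 2.** Propositions 9 and 10 give the lower bound. Heterodyne tomography and Theorem 1 give the upper bound. ∎

## V. Lower bound for separable protocols

Throughout this section, $n$ exceeds a sufficiently large universal constant. We set
$$s=\min\{E/16,n\},\quad\ell=\lceil2000\log n\rceil,\quad k=4\ell,\quad q=\lfloor n/k\rfloor,\quad h=\lfloor q/(10\log n)\rfloor.$$

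### A. Choice of weights and partial transposition

**Lemma 11 (Incommensurate weights).** There are $a_1,\dots,a_\ell\in[1,2]$ such that, for every $x\in[100,n^2]$, at least $\ell/4$ indices satisfy $\cos(a_ix)\le0$.

*Proof.* Draw the $a_i$ independently and uniformly. For fixed $x\ge100$, counting full periods gives $\Pr[\cos(a_ix)\le-0.1]\ge0.4$. By Hoeffding's inequality, fewer than $\ell/4$ indices have this property with probability at most $e^{-0.045\ell}$. Take a union bound over a grid of spacing $1/20$, and use that $x\mapsto\cos(a_ix)$ is $2$-Lipschitz. ∎

Let $b_i=(a_i/\sum_ja_j)^{1/2}$, and define four orthonormal vectors:
$$t_0=\tfrac b2\otimes(1,1,1,1),\quad t_1=\tfrac b2\otimes(1,1,-1,-1),\quad t_2=\tfrac b2\otimes(1,-1,1,-1),\quad t_3=\tfrac b2\otimes(1,-1,-1,1).$$
Construct $\rho_\Delta$ from $t_0$ and $t_1$. Label the modes of a cell by $(i,r)\in[\ell]\times[4]$, and transpose those with $r$ even. This reverses their momenta, and so exchanges $t_0\leftrightarrow t_2$ and $t_1\leftrightarrow t_3$ in the momentum variables. Put
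$$Z'=(t_0\cdot\hat x,\ t_3\cdot\hat p),\qquad Y'=(t_1\cdot\hat x,\ t_2\cdot\hat p).$$

Let $\tau$ be the centered Gaussian state of a cell whose covariance matrix equals $1/(2s)$ along $Z'$, $s$ along $Y'$, and $16s$ in all orthogonal directions. It is a valid state, because each quadrature in $Z'$ or $Y'$ has a conjugate with covariance $16s$. Let $\tau_z$ be its displacement by $z\in\mathbb R^2$ along $Z'$. By (7), the partial transpose of $\rho_\Delta$ on the cells is
$$\mathbb E\bigotimes_{j=1}^q\tau_{z_j},\qquad z\sim\mathcal N(0,\Sigma_\Delta),\qquad\Sigma_\Delta=\frac1{2s}B\Big(\frac I2+\Delta\Big)B^T+I-BB^T.\tag{10}$$

Partial transposition maps product POVMs to product POVMs, and transposing both state and POVM preserves probabilities. It therefore suffices to study product POVMs on (10). The leftover vacuum modes contribute scalars, which we absorb into $\nu$. The model (10) is defined for all $\|\Delta\|\le1/4$, and there $I/(8s)\le\Sigma_\Delta\le I$.

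### B. Every product effect has a noisy direction

Let $\theta$ be the one-mode thermal state with covariance $16sI$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^2$. For a nonzero product $M=\bigotimes M_{i,r}$ of bounded positive operators on one cell, define
$$f(z)=\operatorname{Tr}[M\tau_z],\qquad w=\operatorname{Tr}[M\theta^{\otimes k}],\qquad\Phi=\varphi f,\qquad\hat\Phi(u)=\int\Phi(z)e^{iu\cdot z}dz.$$

**Lemma 12 (The spectrum lies near a strip).** We have $\|\Phi\|_\infty\le Cs^2w$. There is also a unit vector $\mathbf e\in\mathbb R^2$ with
$$\int_{|u\cdot\mathbf e|\ge40\sqrt\ell}|\hat\Phi(u)|\,du\le n^{-6}w.$$

*Proof. Factorization.* Put $\beta=4s/(4s+1)$. Let $v\sim\mathcal N(0,(\beta-\frac1{8s})I)$ and $v'\sim\mathcal N(0,\frac{15}{8s}I)$ be independent vectors in $\mathbb R^2$. Define $\xi\in\mathbb R^{2k}$ by
$$\xi\cdot\hat R=(\beta u+v)\cdot Z'+v'\cdot Y'.$$
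Completing the square in $z$ shows that the operator $\int\varphi(z)e^{iu\cdot z}\tau_z\,dz$ has Wigner function
$$128s\beta\,e^{-|u|^2/(8s+2)}\;\mathbb E_{v,v'}\big[e^{i\xi\cdot R}\big]\,W_{\theta^{\otimes k}}(R).\tag{11}$$
Here the average over $v$ narrows the thermal Wigner variance $8s$ to $1/\beta$ along $Z'$, and the average over $v'$ narrows it to $s/2$ along $Y'$.

For one mode and $\xi_0\in\mathbb R^2$, the operator with Wigner function $e^{i\xi_0\cdot R}W_\theta(R)$ is
$$e^{i\xi_0\cdot\hat R/2}\,\theta\,e^{i\xi_0\cdot\hat R/2}=e^{\kappa^2|\xi_0|^2/(64s)}\,\theta^{1/2}e^{i\kappa\xi_0\cdot\hat R}\,\theta^{1/2},\qquad\kappa=\big(1-(16s)^{-2}\big)^{-1/2}.\tag{12}$$
To verify (12), write $\theta\propto\lambda^{a^\dagger a}$ and $e^{i\xi_0\cdot\hat R/2}=e^{\mu a^\dagger-\bar\mu a}$, and note that $\kappa=(1+\lambda)/(2\sqrt\lambda)$. After normal ordering, both sides are multiples of $e^{(1+\lambda)\mu a^\dagger}\lambda^{a^\dagger a}e^{-(1+\lambda)\bar\mu a}$. Taking traces fixes the scalar.

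By (12), the trace of this operator against $M_{i,r}$ is the exponential prefactor, times $\operatorname{Tr}[M_{i,r}\theta]$, times a characteristic function of the state $\sigma_{i,r}\propto\theta^{1/2}M_{i,r}\theta^{1/2}$. We bound the characteristic functions with $r\ne1$ by one. On mode $(i,1)$, the component of $\xi$ is $b_i(\beta u+v+v')/2$. Define
$$\Psi(u)=\prod_{i=1}^\ell\Big|\operatorname{Tr}\big[\sigma_{i,1}\,e^{i\kappa b_iu\cdot\hat R/2}\big]\Big|\le1.$$
We have $\kappa^2|\xi|^2/64\le(2|u|^2+2|v|^2+|v'|^2)/60$ and $8s+2\le9s$. Equations (11) and (12), followed by Cauchy–Schwarz in $v,v'$, give
$$|\hat\Phi(u)|\le Csw\,e^{-|u|^2/(20s)}\big(\mathbb E\,\Psi(\beta u+v+v')^2\big)^{1/2}.\tag{13}$$
Fourier inversion now gives the bound on $\|\Phi\|_\infty$.

*An uncertainty relation.* Let $U,U'$ be unitaries with $UU'=e^{i\vartheta}U'U$ and $\cos\vartheta\le0$. In any state, one of them has expectation of modulus at most $15/16$. To see this, purify the state to $\psi$, and multiply the unitaries by phases so that both expectations are nonnegative. Then
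$$\sqrt2\le\|[U-I,U'-I]\psi\|\le2\|(U-I)\psi\|+2\|(U'-I)\psi\|,$$
and the claim follows from $\|(U-I)\psi\|^2=2-2\langle U\rangle$.

The Weyl operators in $\Psi(u)$ and $\Psi(u')$ have commutation phases $\pm a_ix$, where $x=\kappa^2|\det(u,u')|/(4\sum_ja_j)$. If $|u|,|u'|\le n$ and $|\det(u,u')|\ge800\ell$, then $x\in[100,n^2]$. Lemma 11 yields
$$\Psi(u)\Psi(u')\le(15/16)^{\ell/4}<e^{-\ell/100}.$$

*The strip.* Any two points of the compact set $\mathcal A=\{u:|u|\le n,\ \Psi(u)\ge e^{-\ell/200}\}$ thus have determinant of modulus below $800\ell$. Let $u_0$ be a longest vector in $\mathcal A$, and take $\mathbf e\perp u_0$. For $u\in\mathcal A$,
$$|u\cdot\mathbf e|\le\min\{|u_0|,\ 800\ell/|u_0|\}\le29\sqrt\ell.$$
Rounding $\mathbf e$ to a fixed $1/n$-net of directions preserves this bound with $30$ in place of $29$.

Suppose that $|u\cdot\mathbf e|\ge40\sqrt\ell$ and $|u|\le n/2$. Since $\beta\ge8/9$, the point $\beta u+v+v'$ lies outside $\mathcal A$ unless $|v+v'|>\sqrt\ell$. That event has probability at most $e^{-\ell/4}$. For $|u|>n/2$, we use the Gaussian factor in (13) and $s\le n$. The integral in the lemma is therefore at most $Cs^2w(e^{-\ell/200}+e^{-n/80})\le n^{-6}w$. ∎

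Because $\mathbf e$ can be taken from a fixed finite set, it can be chosen measurably as a function of $M$. From now on, set $\alpha=n^{-5}$ and $r_0=\sqrt{6\log n}$.

**Lemma 13 (Extracting Gaussian noise).** There is $\gamma\in[c/\log^2n,1]$, independent of $M$, such that $L=f+\alpha w$ splits into nonnegative parts $L=L^{\rm g}+L^{\rm b}$ with the following properties. For some function $\psi\ge0$,
$$L^{\rm g}(z)=\mathbb E_{t\sim\mathcal N(0,\gamma)}\,\psi(z+t\mathbf e),\qquad\int_{|z|\le r_0}\varphi L^{\rm b}\le\frac1{16}\int\varphi L.$$

*Proof.* Take a fixed smooth cutoff with values in $[0,1]$, and rescale it to equal one on $[-40\sqrt\ell,40\sqrt\ell]$. Apply it as a Fourier multiplier in the variable $u\cdot\mathbf e$ to obtain $\Phi_0$ from $\Phi$. Lemma 12 and Young's inequality give
$$\|\Phi-\Phi_0\|_\infty\le n^{-6}w,\qquad\|\partial_{\mathbf e}\Phi_0\|_{L^1}\le C\sqrt\ell\,\|\Phi\|_{L^1}.$$

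Let $\delta=c/\sqrt\ell$, and write $f_\delta(z)=\min_{|t|\le\delta}f(z+t\mathbf e)$. For $|z|\le r_0$ and $|t|\le2\delta$, we have $\varphi(z)/\varphi(z+t\mathbf e)\ge1-2\delta r_0$. Hence, on this disc,
$$\varphi(z)(f-f_{2\delta})(z)\le2\delta r_0\Phi(z)+\int_{-2\delta}^{2\delta}|\partial_{\mathbf e}\Phi_0(z+t\mathbf e)|\,dt+2n^{-6}w.$$
Since $r_0\le\sqrt\ell$, a small enough constant in $\delta$ gives
$$\int_{|z|\le r_0}\varphi\,(f-f_{2\delta})\le0.01\int\varphi L.\tag{14}$$

Now put $\psi=f_\delta\mathbf 1_{|z|\le r_0+1}+0.99\,\alpha w$ and $\gamma=\delta^2/(24\log n)$, so that $\Pr[|t|>\delta]\le2n^{-12}$. The bound on $\|\Phi\|_\infty$ implies $f\le n^6w$ for $|z|\le r_0+1$. Also $f_\delta(z+t\mathbf e)\le f(z)$ whenever $|t|\le\delta$. Therefore, everywhere,
$$L^{\rm g}\le f+2n^{-6}w+0.99\,\alpha w\le L.$$
For $|z|\le r_0$ we have $L^{\rm g}\ge0.99(f_{2\delta}+\alpha w)$, and so $L^{\rm b}\le f-f_{2\delta}+0.01L$. Combine this with (14). ∎

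### C. The Fisher information of one copy

**Proposition 14.** For every product POVM on the model (10) and every $\|\Delta\|\le1/4$,
$$\mathbb E\|\nabla_\Delta\log p(y|\Delta)\|_F^2\le Cn^2/s^2.$$

*Proof.* We perturb the experiment slightly, give the learner additional information, and finally remove the perturbation.

*An enlarged experiment.* Replace each $\tau_{z_j}$ by $(\tau_{z_j}+\alpha\theta^{\otimes k})/(1+\alpha)$. Given $z$, the outcome then has density
$$\tilde p(y|z)=(1+\alpha)^{-q}\prod_jL_{y,j}(z_j),$$
with one function from Lemma 13 for each cell. Given $y$ and $z$, place each $j$ in a set $S$ independently, with probability $L^{\rm g}_{y,j}(z_j)/L_{y,j}(z_j)$. For $j\in S$, draw a shift $t$ with density proportional to $e^{-t^2/2\gamma}\psi_{y,j}(z_j+t\mathbf e_{y,j})$, and put $z_j'=z_j+t\mathbf e_{y,j}$. For $j\notin S$, put $z_j'=z_j$.

Reveal $\omega=(y,S,z')$. For any Gaussian input $z\sim\mathcal N(z_0,\Sigma)$, the density of $\omega$ is
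$$\frac{\prod_{j\in S}\psi_{y,j}(z_j')\prod_{j\notin S}L^{\rm b}_{y,j}(z_j')}{(1+\alpha)^q}\ \mathcal N(z_0,\Sigma+\gamma\Pi)(z'),\tag{15}$$
where $\Pi$ is the projector with blocks $\mathbf e_{y,j}\mathbf e_{y,j}^T$ for $j\in S$ and zero blocks otherwise. The prefactor depends on neither $z_0$ nor $\Sigma$.

*Most cells are noisy.* Suppose first that $z$ is a standard Gaussian vector. Given $y$, the cells are then independent. By Lemma 13, each event $\{j\notin S,\ |z_j|\le r_0\}$ has conditional probability at most $1/16$. More than $q/2$ of these events occur with probability at most $2^q16^{-q/2}=2^{-q}$.

The density of $\mathcal N(0,\Sigma_\Delta)$ is at most $(8s)^h$ times the standard one, and under it $\Pr[|z_j|>r_0]\le n^{-3}$. For the actual input, our choice of $h$ therefore gives
$$\Pr[|S|<q/2]\le(8s)^h2^{-q}+qn^{-3}\le2n^{-2}.\tag{16}$$

*The score.* Define
$$A=\Sigma_\Delta+\gamma\Pi,\qquad H=\frac{B^TA^{-1}B}{2s},\qquad g=\frac{B^TA^{-1}z'}{\sqrt{2s}}.$$
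By (15), the score of $\omega$ with respect to $\Delta$ is $(gg^T-H)/2$. By (2), we have $A\ge B[\frac1{8s}I+\frac\gamma2B^T\Pi B]B^T$, and hence
$$H\le\big(I/4+\gamma s\,B^T\Pi B\big)^{-1}\le4I.$$
When $|S|\ge q/2$, Lemma 6 gives $\operatorname{Tr}H\le4+d/(c\gamma s)\le Cn/s$, because $d\le Cn/\log^2n$. Otherwise $\operatorname{Tr}H\le4d$. By (16), $\mathbb E(\operatorname{Tr}H)^2\le Cn^2/s^2$.

The vector $g$ need not be Gaussian, since $\Pi$ depends on the outcome. We control it by the method of mixtures [15]. Shifting the input mean to $B\mu/\sqrt{2s}$ multiplies (15) by $\exp(\mu\cdot g-\mu^TH\mu/2)$, so this factor has expectation one. Averaging over $\mu\sim\mathcal N(0,I)$ gives
$$1=\mathbb E\,\frac{\exp\big(g^T(I+H)^{-1}g/2\big)}{\sqrt{\det(I+H)}}\ge\mathbb E\exp\Big(\frac{|g|^2}{10}-\frac{\operatorname{Tr}H}2\Big).$$
Thus $\Pr[|g|^2>5\operatorname{Tr}H+10x]\le e^{-x}$, and $\mathbb E|g|^4\le C+C\,\mathbb E(\operatorname{Tr}H)^2$. The Fisher information of $\omega$ is therefore at most $Cn^2/s^2$. The same bound holds for the Fisher information $\tilde{\mathcal I}$ of $y$ in the perturbed experiment.

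*Removing the perturbation.* Let $\mathsf s$ be the score of $z\sim\mathcal N(0,\Sigma_\Delta)$ with respect to $\Delta$. It satisfies $\mathbb E\|\mathsf s\|_F^4\le Cd^4$. In the original experiment, the score of $y$ is $\mathbb E[\mathsf s|y]$. Let $\chi(y)$ equal this matrix when its Frobenius norm is at most $d^2$, and zero otherwise. The original Fisher information $\mathcal I$ then obeys
$$\mathcal I\le\mathbb E\|\chi\|_F^2+d^{-4}\,\mathbb E\|\mathsf s\|_F^4\le\mathbb E\|\chi\|_F^2+C.$$
The perturbed kernel $\tilde p(y|z)$ is a mixture of the original kernel and another Markov kernel, the latter with weight $\alpha'=1-(1+\alpha)^{-q}\le n^{-4}$. Conditional expectation minimizes mean squared error, so
$$\tilde{\mathcal I}\ge\tilde{\mathbb E}\big[2\langle\mathsf s,\chi\rangle-\|\chi\|_F^2\big]\ge(1-\alpha')\,\mathbb E\|\chi\|_F^2-C\alpha'd^4.$$
Hence $\mathcal I\le2\tilde{\mathcal I}+C\le Cn^2/s^2$. ∎

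**Proof of Theorem 3.** Each outcome density in the model (10) is a Gaussian integral of a bounded nonnegative function of $z$. After discarding outcomes for which it vanishes identically, it is smooth and positive in $\Delta$, with centered score. Propositions 7 and 14 give
$$N\ge c\,\frac{h^5s^2}{\varepsilon^2n^2}.$$
Substituting $h\ge cn/\log^2n$ and $s\ge\min\{E,n\}/16$ proves the bound. All the states $\rho_\Delta$ are centered, so it holds under the promise $m=0$. ∎
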